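# Network-Dependent Limit Laws for Distributed Stochastic Compositional Optimization over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the network disappears from the limit law of AB-DSCSC, the push-pull method with stochastic correction of Zhao and Liu. It does not. The correction multiplies each agent's random displacement by fresh Jacobian noise, and this product survives Polyak–Ruppert averaging. We determine the limit law for all pairs of stepsize exponents in $(1/2,1)$. With equal exponents, the covariance has a network-dependent term that is missing from the formula stated for the method. When the inner stepsize decays faster, this term dominates and the rate $k^{-1/2}$ is lost. We also find the exact worst-case order of the new term for $n$ agents with self-weights bounded below. It is $1/n$ for symmetric weights, $1$ for doubly stochastic weights, and $\log\log n$ for general directed weights. In particular, linear speedup fails on a fixed directed ring.

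## 1 Introduction

In distributed stochastic compositional optimization, $n$ agents solve
$$\min_{x\in\mathbb R^d}h(x):=\frac1n\sum_{j=1}^nf_j(g_j(x)),\qquad g_j(x)=\mathbb E[G_j(x;\phi_j)]\in\mathbb R^p,\quad f_j(z)=\mathbb E[F_j(z;\zeta_j)].\tag{1}$$
The inner value $g_j(x)$ must be estimated along the iterates. Wang et al. [13] use a moving average on a faster timescale than the decision variable. Chen et al. [4] avoid this separation of timescales by adding the stochastic correction $G(x_{k+1};\phi)-G(x_k;\phi)$. Gao and Huang [5] treat (1) on undirected networks. For directed networks, Zhao and Liu [17] combine the correction with AB/push-pull [11, 14] and call the result AB-DSCSC.

A fixed network is usually expected to affect only the transient behavior. For non-compositional problems, averaged push-pull is asymptotically normal [16], and push-pull has linear speedup on every fixed strongly connected digraph [7]. Likewise, [17, Theorem 3] states a network-free limit covariance $\mathbf H^{-1}(\mathbf S_1+\mathbf S_2)\mathbf H^{-1}$ for AB-DSCSC.

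The closest results we know in which the network enters the leading noise term require changing weights. Morral et al. [8] find an excess covariance for random gossip, and Wang et al. [12] show that push-pull can lose linear speedup on periodic digraphs. For fixed weights, Alghunaim et al. [2] bound the noise amplification of gradient tracking through the eigenvalues of the mixing matrix.

The stochastic correction, however, is evaluated along the path of a single agent, and the roughness of that path depends on the network. This paper asks whether that roughness reaches the limit law, and how large its effect can be. The contributions are the following.

- **Limit law.** We derive the limit law of averaged AB-DSCSC in all three stepsize regimes (Theorem 1). In the single-timescale regime of [17], the covariance contains a third term $\mathbf S_3$, given explicitly by the weight matrices. The formula of [17] holds when the timescales are separated, which is the condition the correction was designed to remove.
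- **Worst-case networks.** We determine the largest order of $\mathbf S_3$ over symmetric, doubly stochastic and general weights (Theorem 2). The bounds involve neither spectral gaps nor Perron vectors, both of which can be exponentially bad on digraphs. They follow from a resolvent estimate for arbitrary lazy Markov chains, proved by loop erasure.

Section 2 recalls the method. Section 3 proves the limit law, Section 4 bounds the network term, and Section 5 gives an exactly solvable example.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, $\mathbf 1$ for the all-ones column and $\mathbf e_l$ for the $l$-th unit row. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. In Section 3 they depend on everything except the iteration index. In Section 4 they depend only on a lower bound $\delta$ for the self-weights.

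## 2 AB-DSCSC Method

Let $X_k,Y_k,Q_k\in\mathbb R^{n\times d}$ have rows $x_{j,k}^\top,y_{j,k}^\top,q_{j,k}^\top$, where $q_{j,k}=\nabla G_j(x_{j,k};\phi_{j,k})\nabla F_j(z_{j,k};\zeta_{j,k})$ and $\nabla G_j\in\mathbb R^{d\times p}$.

**Algorithm 1** (AB-DSCSC [17]). Start from deterministic $X_1,z_{j,1}$, set $Y_1=Q_1$, and iterate
$$\begin{aligned}X_{k+1}&=\mathbf A(X_k-\alpha_kY_k),\\ z_{j,k+1}&=(1-\beta_k)\big(z_{j,k}-G_j(x_{j,k};\phi'_{j,k+1})\big)+G_j(x_{j,k+1};\phi'_{j,k+1}),\\ Y_{k+1}&=\mathbf BY_k+Q_{k+1}-Q_k.\end{aligned}$$
Here $\phi_{j,k},\phi'_{j,k}$ are copies of $\phi_j$, the $\zeta_{j,k}$ are copies of $\zeta_j$, and all samples are independent. The stepsizes are
$$\alpha_k=\frac a{(k+k_0)^\alpha},\qquad\beta_k=\frac b{(k+k_0)^\beta}\le1,\qquad a,b>0,\quad k_0\ge0,\quad\alpha,\beta\in(1/2,1).$$

**Assumption 1** [objective]. The maps $\nabla G_j(\cdot;\phi)$ and $\nabla F_j(\cdot;\zeta)$ are Lipschitz, uniformly in the sample. The quantities $\mathbb E\|\nabla G_j(x;\phi_j)\|^2$, $\mathbb E\|\nabla F_j(z;\zeta_j)\|^2$ and $\mathbb E\|G_j(x;\phi_j)-g_j(x)\|^2$ are bounded in $x$ and $z$.

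**Assumption 2** [network]. The matrices $\mathbf A$ and $\mathbf B^\top$ are row stochastic with positive diagonals. Some node is reachable from every node in both Markov chains.

These are the standing assumptions of [17]; the reachability condition is its common-root condition. It implies that $\mathbf A^t\to\mathbf 1\mathbf u^\top/n$ and $\mathbf B^t\to\mathbf v\mathbf 1^\top/n$ geometrically, with $\kappa:=\mathbf u^\top\mathbf v/n>0$.

Assumption 1 makes $\nabla h$ bounded, so it cannot hold together with the strong convexity on $\mathbb R^d$ imposed in [17, Theorem 3]. We use the following condition instead.

**Assumption 3** [minimizer]. The function $h$ has a minimizer $x^*$, and $\|\nabla h\|$ is bounded away from zero outside each neighborhood of $x^*$. The functions $g_j$ and $f_j$ have Lipschitz second derivatives near $x^*$ and $z_j^*:=g_j(x^*)$, respectively. The matrix $\mathbf H:=n\nabla^2h(x^*)$ is positive definite.

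To describe the network term, put $\mathsf A_0=\mathsf B_0=\mathbf I$, $\mathsf A_t=\mathbf A^t-\mathbf A^{t-1}$, $\mathsf B_t=\mathbf B^t-\mathbf B^{t-1}$ and $\Phi_t=\mathbf A\sum_{s=0}^t\mathsf A_s\mathsf B_{t-s}$. These sequences decay geometrically, and
$$\Phi(z):=\sum_{t\ge0}\Phi_tz^t=(1-z)^2\mathbf A(\mathbf I-z\mathbf A)^{-1}(\mathbf I-z\mathbf B)^{-1},\qquad\sum_{t\ge0}\Phi_t=\frac\kappa n\mathbf 1\mathbf 1^\top.\tag{2}$$
Define
$$\Gamma_{ji}=\sum_{t\ge0}(\Phi_t)_{ji}^2=\frac1{2\pi}\int_{-\pi}^\pi|\Phi(e^{\mathrm i\omega})_{ji}|^2d\omega,\qquad\Gamma=\sum_{i,j}\Gamma_{ji}.\tag{3}$$
The number $\Gamma_{ji}$ measures how much of agent $i$'s gradient noise appears in the steps of agent $j$.

Finally, let $K_j=\nabla g_j(x^*)\nabla^2f_j(z_j^*)$, $J_j=\nabla G_j(x^*;\phi_j)-\nabla g_j(x^*)$ and $\Sigma_j=\operatorname{Cov}\big(\nabla G_j(x^*;\phi_j)\nabla F_j(z_j^*;\zeta_j)\big)$. Set
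$$\mathbf S_1=\sum_j\Sigma_j,\qquad\mathbf S_2=\sum_j\operatorname{Cov}\big(K_jG_j(x^*;\phi_j)\big),\qquad\mathbf S_3=\sum_{i,j}\Gamma_{ji}\,K_j\,\mathbb E[J_j^\top\Sigma_iJ_j]\,K_j^\top.$$

## 3 Convergence analysis

Assumptions 1–3 hold throughout this section. Put
$$\lambda_k=\frac{\alpha_k}{\beta_k},\qquad\gamma_k=\frac{\kappa\alpha_k}n,\qquad r_k=\beta_k(1+\lambda_k)^2,\qquad s_k=\sqrt k\,(1+\lambda_k).$$
Then $r_k\ge\alpha_k$ and $r_k\asymp k^{-\min\{\beta,2\alpha-\beta\}}$. Consequently
$$\sum_{t\le k}r_t\le Ckr_k=C\sqrt k(\alpha_k+\beta_k)s_k=o(s_k).\tag{4}$$
We use Chung's lemma [9, Chapter 2] in the following form. If $0\le u_{k+1}\le(1-ck^{-\theta})u_k+Ck^{-\theta}r_k$ for large $k$, with $0<\theta<1$, then $u_k=O(r_k)$.

Extend the samples to all integer times, and let $\mathcal F_k$ be generated by all $(\phi_{j,t},\zeta_{j,t},\phi'_{j,t+1})$ with $t<k$. Write
$$\epsilon_{j,k}=q_{j,k}-\mathbb E[q_{j,k}\mid\mathcal F_k],\qquad e_{j,k}=z_{j,k}-g_j(x_{j,k}),\qquad\tilde G_{j,k}(x)=G_j(x;\phi'_{j,k+1})-g_j(x).$$
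The inner update becomes
$$e_{j,k+1}=(1-\beta_k)e_{j,k}+\beta_k\eta_{j,k},\qquad\eta_{j,k}=\tilde G_{j,k}(x_{j,k})+\frac{\tilde G_{j,k}(x_{j,k+1})-\tilde G_{j,k}(x_{j,k})}{\beta_k}.\tag{5}$$
Since $\phi'_{j,k+1}$ is independent of $(\mathcal F_k,X_{k+1})$, the $\eta_{j,k}$ are martingale differences, as are the $\epsilon_{j,k}$. Omitting the agent index denotes the stacked vector. The map
$$\Psi(x,e)=\sum_j\nabla g_j(x)\nabla f_j(g_j(x)+e_j)$$
has bounded Lipschitz summands, and $\Psi(x,0)=n\nabla h(x)$.

The first lemma reduces the network to one recursion. It corrects the weighted average by the usual Poisson-equation device, also used in [12].

**Lemma 1.** (i) $\mathbb E\|\eta_k\|^2\le C(1+\lambda_k)^2$, $\mathbb E\|e_k\|^2\le Cr_k$, and $e_k\to0$ almost surely.

(ii) There are $\mathcal F_k$-measurable $w_k$ and random vectors $\rho_k$ such that $\mathbb E\|x_{j,k}-w_k\|^2+\mathbb E\|\rho_k\|^2\le C\alpha_k^2$ and
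$$w_{k+1}=w_k-\gamma_k\Big(\Psi(w_k,e_k)+\sum_j\epsilon_{j,k}+\rho_k\Big).\tag{6}$$

*Proof.* Unrolling Algorithm 1 gives
$$Y_k=\sum_{t=0}^{k-1}\mathsf B_tQ_{k-t},\qquad X_{k+1}-X_k=\mathsf A_kX_1-\sum_{s=0}^{k-1}\alpha_{k-s}\mathbf A\mathsf A_sY_{k-s}.\tag{7}$$
The $Q_k$ are bounded in $L^2$, and $\alpha_{k-s}\le(1+s)\alpha_k$. Hence $Y_k=O(1)$ and $X_{k+1}-X_k=O(\alpha_k)$ in $L^2$. With $\bar x_k=X_k^\top\mathbf u/n$, the geometric convergence of $\mathbf A^t$ likewise gives $x_{j,k}-\bar x_k=O(\alpha_k)$ in $L^2$.

Since $G_j$ is Lipschitz in mean square, the bound on $\eta_k$ follows. By (5),
$$\mathbb E[\|e_{k+1}\|^2\mid\mathcal F_k]\le(1-\beta_k)\|e_k\|^2+\beta_k^2\,\mathbb E[\|\eta_k\|^2\mid\mathcal F_k].$$
Chung's lemma gives $\mathbb E\|e_k\|^2\le Cr_k$. The last term has summable expectation, so $\|e_k\|^2$ converges almost surely by the supermartingale convergence theorem. Its limit is zero because $r_k\to0$.

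For (ii), let $\Pi=\mathbf v\mathbf 1^\top/n$ and $T_k=Y_k-Q_k$. The matrix $T_k$ is $\mathcal F_k$-measurable, and
$$\Pi Y_k=\Pi Q_k,\qquad(\mathbf I-\mathbf B)Y_k=T_k-T_{k+1},\qquad\mathbf I-\Pi=(\mathbf I-\mathbf B+\Pi)^{-1}(\mathbf I-\mathbf B).$$
With $\theta_k^\top=\mathbf u^\top(\mathbf I-\mathbf B+\Pi)^{-1}T_k/n$, these identities give
$$\bar x_{k+1}=\bar x_k-\gamma_k\sum_jq_{j,k}-\alpha_k(\theta_k-\theta_{k+1}).$$
Thus $w_k=\bar x_k-\alpha_k\theta_k$ satisfies (6) with
$$\rho_k=\sum_j\nabla g_j(x_{j,k})\nabla f_j(z_{j,k})-\Psi(w_k,e_k)-\frac{\alpha_k-\alpha_{k+1}}{\gamma_k}\theta_{k+1}.$$
Since $\theta_k$ is bounded in $L^2$, both $x_{j,k}-w_k$ and $\rho_k$ are $O(\alpha_k)$ in $L^2$. ∎

**Lemma 2.** Almost surely $x_{j,k}\to x^*$ for every $j$. Moreover, $\sum_{t\le k}\|w_t-x^*\|^2=o_P(s_k)$.

*Proof.* The series $\sum_t\gamma_t(\sum_j\epsilon_{j,t}+\rho_t)$ converges almost surely, since $\sum\alpha_t^2<\infty$. Let $\hat w_k$ be $w_k$ minus the tail of this series starting at $t=k$. By Lemma 1,
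$$\hat w_{k+1}=\hat w_k-\kappa\alpha_k(\nabla h(\hat w_k)+o(1)),\qquad h(\hat w_{k+1})\le h(\hat w_k)-\kappa\alpha_k(\|\nabla h(\hat w_k)\|^2-o(1)).$$
Fix a closed ball around $x^*$. For large $k$, every step from outside the ball lowers $h$ by at least $c\alpha_k$. The ball is therefore visited infinitely often, and $\limsup h(\hat w_k)$ is at most the maximum of $h$ on it.

Shrinking the ball gives $h(\hat w_k)\to h(x^*)$. Smoothness implies $\|\nabla h\|^2\le C(h-h(x^*))$, so $\hat w_k\to x^*$ by Assumption 3. Hence $w_k\to x^*$. Also $x_{j,k}-w_k\to0$, since its second moments are summable.

Now choose a ball on which $\langle x-x^*,\nabla h(x)\rangle\ge c\|x-x^*\|^2$. Fix $m$, and let $\Omega_k\in\mathcal F_k$ be the event that $w_m,\dots,w_k$ lie in this ball. Put $u_k=\mathbb E[\|w_k-x^*\|^2;\Omega_k]$. By (6) and Young's inequality,
$$u_{k+1}\le(1-c\gamma_k)u_k+C\gamma_k\big(\mathbb E\|e_k\|^2+\mathbb E\|\rho_k\|^2+\gamma_k\big).$$
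Thus $u_k=O(r_k)$. The probability of $\bigcap_k\Omega_k$ tends to one as $m\to\infty$, and (4) gives the claim. ∎

The next lemma identifies the noise that survives. Let $W_k$ have as rows the centered vectors $W_{j,k}$ obtained from $\nabla G_j(x^*;\phi_{j,k})\nabla F_j(z_j^*;\zeta_{j,k})$. Define the stationary sequence $U_k=\sum_{t\ge0}\Phi_tW_{k-t}$. Its $j$-th row $U_{j,k}^\top$ has mean zero and covariance $\sum_i\Gamma_{ji}\Sigma_i$.

**Lemma 3.** In $L^2$, we have $\epsilon_{j,k}=W_{j,k}+o(1)$, $(x_{j,k+1}-x_{j,k})/\alpha_k=-U_{j,k}+o(1)$, and
$$\eta_{j,k}=\tilde G_{j,k}(x^*)-\lambda_k\nabla\tilde G_{j,k}(x^*)^\top U_{j,k}+o(1+\lambda_k).$$

*Proof.* Let $Q_k^*$ be $Q_k$ evaluated at $x^*$ and $z_j^*$. Then
$$\mathbb E[\|Q_k-Q_k^*\|^2\mid\mathcal F_k]\le C\min\Big\{1,\sum_j\|x_{j,k}-x^*\|^2+\|e_k\|^2\Big\}.$$
By bounded convergence, $Q_k-Q_k^*\to0$ in $L^2$. This gives the first assertion.

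Dominated convergence in the geometrically weighted sums (7) gives
$$(X_{k+1}-X_k)/\alpha_k=-\sum_{t\ge0}\Phi_tQ^*_{k-t}+o(1)\quad\text{in }L^2.$$
The sum has mean zero by (2) and $\nabla h(x^*)=0$, so it equals $U_k$. This is the second assertion. It also shows that $\|x_{j,k+1}-x_{j,k}\|^2/\alpha_k^2$ is uniformly integrable.

Given $X_k$ and $X_{k+1}$, the vector
$$\tilde G_{j,k}(x_{j,k+1})-\tilde G_{j,k}(x_{j,k})-\nabla\tilde G_{j,k}(x^*)^\top(x_{j,k+1}-x_{j,k})$$
has mean square at most
$$C\min\{1,\|x_{j,k}-x^*\|^2+\|x_{j,k+1}-x^*\|^2\}\,\|x_{j,k+1}-x_{j,k}\|^2.$$
By Lemma 2 and uniform integrability, this vector is $o(\alpha_k)$ in $L^2$. Similarly, $\tilde G_{j,k}(x_{j,k})-\tilde G_{j,k}(x^*)\to0$ in $L^2$. Substitution into (5) finishes the proof. ∎

**Theorem 1.** Let $\hat x_{i,k}=\frac1k\sum_{t=1}^kx_{i,t}$ and $\lambda=a/b$. Under Assumptions 1–3, the following hold for every agent $i$.

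(i) If $\beta<\alpha$, then
$$\sqrt k(\hat x_{i,k}-x^*)\xrightarrow{d}N\big(0,\mathbf H^{-1}(\mathbf S_1+\mathbf S_2)\mathbf H^{-1}\big).$$

(ii) If $\beta=\alpha$, then
$$\sqrt k(\hat x_{i,k}-x^*)\xrightarrow{d}N\big(0,\mathbf H^{-1}(\mathbf S_1+\mathbf S_2+\lambda^2\mathbf S_3)\mathbf H^{-1}\big).$$

(iii) If $\beta>\alpha$, then
$$k^{1/2-(\beta-\alpha)}(\hat x_{i,k}-x^*)\xrightarrow{d}N\Big(0,\frac{\lambda^2}{1+2(\beta-\alpha)}\mathbf H^{-1}\mathbf S_3\mathbf H^{-1}\Big).$$

*Proof.* We use the following consequence of [10, Lemma 1]. If $\Delta_{k+1}=(\mathbf I-\gamma_k\mathbf H)\Delta_k+\gamma_k\xi_k$, then
$$\sum_{t\le k}\Delta_t=O(\|\Delta_1\|)+\sum_{t\le k}(\mathbf H^{-1}+N_{k,t})\xi_t,\tag{8}$$
where the deterministic matrices $N_{k,t}$ are uniformly bounded and $\sum_{t\le k}\|N_{k,t}\|=o(k)$. The same holds with $(\beta_k,\mathbf I)$ in place of $(\gamma_k,\mathbf H)$.

Take $\Delta_k=w_k-x^*$, $\bar e_k=\sum_jK_je_{j,k}$ and $\bar\eta_k=\sum_jK_j\eta_{j,k}$. By Assumption 3 and the boundedness of $\Psi$,
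$$\Psi(w_k,e_k)=\mathbf H\Delta_k+\bar e_k+O(\|\Delta_k\|^2+\|e_k\|^2).$$
Thus (8) applies with $\xi_k=-\sum_j\epsilon_{j,k}-\bar e_k-\rho_k'$. Here $\sum_{t\le k}\|\rho'_t\|=o_P(s_k)$ by (4) and Lemmas 1–2.

We next remove the terms containing $N_{k,t}$. Orthogonality gives $\sum_tN_{k,t}\epsilon_{j,t}=o(\sqrt k)$ in $L^2$. Up to a summable deterministic term,
$$\bar e_t=\sum_{s<t}\pi_{t,s}\bar\eta_s,\qquad\pi_{t,s}=\beta_s\prod_{s<m<t}(1-\beta_m).$$
We have $\sum_s\pi_{t,s}\le1$ by telescoping, and $\sum_t\pi_{t,s}\le C$ by (8) for $(\beta_k,\mathbf I)$. Orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E\Big\|\sum_{t\le k}N_{k,t}\bar e_t\Big\|^2\le C+C(1+\lambda_k)^2\sum_s\Big\|\sum_t\pi_{t,s}N_{k,t}\Big\|^2\le C+C(1+\lambda_k)^2\sum_t\|N_{k,t}\|^2=o(s_k^2).$$

Applying (8) to (5) also gives $\sum_{t\le k}(\bar e_t-\bar\eta_t)=o(s_k)$ in $L^2$. The errors in the expansions of $\epsilon_{j,t}$ and $\eta_{j,t}$ in Lemma 3 are martingale differences, so their sums are $o(s_k)$ in $L^2$. Finally, $\sum_{t\le k}\mathbb E\|x_{i,t}-w_t\|=o(\sqrt k)$. Altogether,
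$$\mathbf H\sum_{t\le k}(x_{i,t}-x^*)=-\sum_{t\le k}(\chi_t-\lambda_t\chi'_t)+o_P(s_k),$$
where
$$\chi_t=\sum_j\big(W_{j,t}+K_j\tilde G_{j,t}(x^*)\big),\qquad\chi'_t=\sum_jK_j\nabla\tilde G_{j,t}(x^*)^\top U_{j,t}.$$

The pair $(\chi_t,\chi_t')$ is a stationary, ergodic, square-integrable martingale difference sequence. The samples $\phi'_{j,t+1}$ are independent of each other and of $(W_t,U_t)$, and $\mathbb EU_t=0$. Hence $\operatorname{Cov}\chi_t=\mathbf S_1+\mathbf S_2$, $\operatorname{Cov}\chi_t'=\mathbf S_3$, and $\mathbb E[\chi_t\chi_t'^\top]=0$.

The normalized partial sums of each linear functional of such a sequence converge to a Brownian motion with the corresponding variance [3, Theorem 18.3]. The Cramér–Wold device now gives (ii), where $\lambda_t=\lambda$. It also gives (i), where $\sum_{t\le k}\lambda_t\chi'_t=o(\sqrt k)$ in $L^2$.

In case (iii), $\sum_{t\le k}\chi_t$ is negligible. The monotone weights $\lambda_{\lceil ks\rceil}/\lambda_k$ converge uniformly to $s^{\beta-\alpha}$. Summation by parts shows that $(\sqrt k\lambda_k)^{-1}\sum_{t\le k}\lambda_t\chi_t'$ has a centered normal limit with covariance $\mathbf S_3\int_0^1s^{2(\beta-\alpha)}ds$. ∎

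Case (ii) is the regime of [17, Theorem 3]. The term $\mathbf S_3$ is lost there in the estimate of $\eta_t^{(3)}$, where $\tilde\alpha_t^{-2}\mathbb E\|x_{j,t+1}-x_{j,t}\|^2$ is treated as $O(\alpha_t)$. By Lemma 3, this quantity converges to a constant, which is generally positive. The stated covariance remains valid when $\mathbf S_3=0$, for example when the inner noise is additive.

The logistic regression experiment in [17] uses the exponents $(\alpha,\beta)=(0.55,0.6)$. These fall in case (iii), where the error has order $k^{-0.45}$ whenever $\mathbf S_3\ne0$.

## 4 Network analysis

For identical agents, $\mathbf H^{-1}(\mathbf S_1+\mathbf S_2)\mathbf H^{-1}$ is a fixed matrix times $1/n$, whereas $\mathbf H^{-1}\mathbf S_3\mathbf H^{-1}$ is a fixed matrix times $\Gamma/n^2$. We now determine how large $\Gamma$ can be.

In Lemmas 4–7, $P$ is any $n\times n$ row stochastic matrix with diagonal entries at least $\delta$, and $(Z_t)$ is its Markov chain. The resolvent $R(z)=(\mathbf I-zP)^{-1}$ exists for $|z|\le1$, $z\ne1$. Let $\tau_l\in\{1,2,\dots,\infty\}$ be the return time of the chain started at $l$, and put
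$$V_l(T)=\sum_{t=0}^T(P^t)_{ll},\qquad m_l(T)=\mathbb E\min\{\tau_l,T\}.$$
From any state, the expected number of visits to $l$ in $T+1$ consecutive times is at most $V_l(T)$. With $z^\infty=0$, first-passage decomposition gives
$$R_{ll}(z)=\frac1{\mathbb E[1-z^{\tau_l}]},\qquad|R_{jl}(z)|\le|R_{ll}(z)|.\tag{9}$$
These facts imply
$$V_l(T)\asymp R_{ll}(r)\asymp T/m_l(T)\qquad\text{if }r\ge1/2\text{ and }1-r\asymp1/T.\tag{10}$$

A *scale* is a number $M\in\{4,8,16,\dots\}$. For each scale, let
$$I_M=\Big[\frac1{4M},\frac1{2M}\Big],\qquad D_M=\Big\{z:0<|z|\le1,\ \frac1{4M}\le\arg z\le\frac1M\Big\}.$$

The key estimate says that repeated visits to a state randomize time and thereby damp oscillation. It is in the spirit of the variance bound of Aldous and Shepp [1].

**Lemma 4.** For a row $\psi\in\mathbb C^n$, let $\bar\mu_l=\sup_{z\in D_M}|(\psi R(z))_l|$. Then
$$\sum_l\bar\mu_lV_l(M)\le CM^2\|\psi\|_1,\qquad\|\bar\mu\|_1\le CM\min\{M,n\}\|\psi\|_1.$$

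*Proof.* Write $V_l=V_l(M)$, let $V$ be the column of these numbers, and put $r=1-1/M$. For a walk $w$ with $|w|$ steps, let $P(w)$ be the product of its transition probabilities, and let $V(w)=\sum_{t=0}^{|w|}V_{w_t}$.

Fix a self-avoiding path $\gamma$. Let $\ell_t$ be the total weight of the rooted loops of length $t\ge0$ that meet $\gamma$. Writing $\mathrm{LE}$ for chronological loop erasure, we have the classical identity [6, Chapter 9]
$$F_\gamma(z):=\sum_{\mathrm{LE}(w)=\gamma}z^{|w|}P(w)=z^{|\gamma|}P(\gamma)\exp\Big(\sum_{t\ge1}\frac{\ell_tz^t}t\Big),\qquad|z|<1.\tag{11}$$
Indeed, such a walk inserts at each vertex of $\gamma$ a loop avoiding the earlier vertices. By Cramer's rule these loop sums multiply to $\det(\mathbf I-zP_{\gamma^c})/\det(\mathbf I-zP)$, which is the exponential in (11).

The same identity holds when every visit to $l$ receives an extra weight $e^{sV_l}$ with $s$ small. Differentiate at $s=0$ and use the cyclic symmetry of loops. This gives
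$$\sum_{\mathrm{LE}(w)=\gamma}z^{|w|}P(w)V(w)=F_\gamma(z)\sum_oz^{|o|}P(o)V_{o_0},$$
where $o$ ranges over the rooted loops meeting $\gamma$, including those of length zero. Let $\Lambda_\gamma=\sum_{|o|\le M}P(o)V_{o_0}$. All coefficients are nonnegative, and $V(w)\le4M^2$ when $|w|\le M$. Therefore
$$\sum_{\mathrm{LE}(w)=\gamma,\ |w|\le M}r^{|w|}P(w)V(w)\le F_\gamma(r)\min\{\Lambda_\gamma,4M^2\}.\tag{12}$$

The factor $V_{o_0}$ in $\Lambda_\gamma$ appends to $o$ a second loop of length at most $M$. A loop of length $t$ arises in this way at most $t+1$ times, and $\ell_1\ge\delta\ell_0$. Hence $\Lambda_\gamma\le C\sum_{t=1}^{2M}t\ell_t$. For $z\in D_M$ and $1\le t\le2M$ we have $r^t\operatorname{Re}(1-z^t)\ge ct^2/M^2$, so (11) yields
$$|F_\gamma(rz)|\le F_\gamma(r)e^{-c\Lambda_\gamma/M^2}.$$

Let $\bar R_{jl}$ be the sum of the right side over the paths $\gamma$ from $j$ to $l$. Then $|R(rz)|\le\bar R$ entrywise on $D_M$. Put $\tilde V=\frac2M\sum_{t<M/2}P^tV$. The rows of $R(r)$ sum to $M$, so (12) gives
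$$M-\sum_l\bar R_{jl}\ge\frac c{M^2}\sum_{s=0}^Mr^s\sum_{t=0}^s(P^tV)_j\ge c\tilde V_j.$$

The row $\mu=\psi R(z)$ satisfies $\mu=(r\psi+\mu/M)R(rz)$. Thus $\bar\mu\le(|\psi|+\bar\mu/M)\bar R$. Summing the coordinates and cancelling $\|\bar\mu\|_1$, we obtain
$$\bar\mu\tilde V\le CM^2\|\psi\|_1.\tag{13}$$
We also have $\mu=\sum_{s<t}z^s\psi P^s+z^t\mu P^t$, whence $\bar\mu V\le t(M+1)\|\psi\|_1+\bar\mu P^tV$. Averaging over $t<M/2$ proves the first claim.

For the second claim, note that $\tilde V_j\ge1$ and
$$\tilde V_j\ge\frac2M\sum_l\Big(\sum_{t<M/2}(P^t)_{jl}\Big)^2\ge\frac M{2n}.$$
Now apply (13). ∎

**Lemma 5.** For every $j$, $\int_{I_M}\|\mathbf e_jR(e^{\mathrm i\omega})\|^2d\omega\le CM$.

*Proof.* We follow the standard proof of Kolmogorov's weak-type inequality. By (9), $\operatorname{Re}R_{ll}\ge0$. For $y>0$, the function $\varphi=R_{ll}/(R_{ll}+y)$ is analytic in the unit disc and continuous on its closure. It satisfies
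$$\operatorname{Re}\varphi\ge|\varphi|^2\ge\frac{\min\{|R_{ll}|,y\}^2}{4y^2}.$$
The Poisson kernel at $1-1/M$ is at least $cM$ on $I_M$. With (10), this gives
$$\int_{I_M}\min\{|R_{ll}(e^{\mathrm i\omega})|,y\}^2d\omega\le\frac{Cy^2}M\varphi(1-1/M)\le\frac{CyV_l(M)}M.$$
Take $y=\bar\mu_l$ from Lemma 4 with $\psi=\mathbf e_j$, omitting coordinates where it vanishes. Since $|R_{jl}|\le\min\{|R_{ll}|,\bar\mu_l\}$, summing over $l$ proves the claim. ∎

Lemmas 4 and 5 bound the contribution of each scale to $\Gamma_{ji}$ by a constant, which would give $O(\log n)$ in total. The next two lemmas show that only a few scales can contribute that much.

Fix a small $c_0=c_0(\delta)>0$, and define
$$D_M'=\{z\in D_M:c_0M^{-2}\le1-|z|\le M^{-2}\},\qquad\varrho_l(M)=\frac{m_l(M)}{m_l(M^2)}\in(0,1].$$
The ratio $\varrho_l(M)$ measures how persistently $l$ is revisited between times $M$ and $M^2$. By (10),
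$$R_{ll}(|z|)\le C\varrho_l(M)MV_l(M),\qquad z\in D'_M.\tag{14}$$

**Lemma 6.** Suppose that $\varrho_l(M')\ge\eta>0$ and $2M'/\eta\le M\le M'^2$. Then
$$\|\mathbf e_lR(z)\|_1\le C\eta^{-2}M(M/M')^2\qquad\text{for }z\in D_M'.$$

*Proof.* Write $\tau=\tau_l$, $m=m_l(M')$ and $\Theta=\mathbb E[1-z^\tau]$. We have
$$\mathbb P(\tau>M)\le\frac{m_l(M'^2)}M\le\frac m{\eta M},\qquad\mathbb E[\tau;\tau\le M]\ge m-M'\,\mathbb P(\tau>M)\ge\frac m2.$$
For $t\le M$ we have $\operatorname{Im}z^t\ge ct/M$. For every $t$ we have $(\operatorname{Im}z^t)^2\le2\operatorname{Re}(1-z^t)$. Splitting $\operatorname{Im}\mathbb E[z^\tau]$ at $\tau=M$ and using Cauchy–Schwarz gives
$$\frac{cm}M\le|\Theta|+\Big(\frac{2m|\Theta|}{\eta M}\Big)^{1/2}.$$
Hence $|\Theta|\ge c\eta m/M$.

Decomposition at the last visit to $l$ gives $\mathbf e_lR(z)=\Theta^{-1}\mathbb E\sum_{t<\tau}z^t\mathbf e_{Z_t}$. The expectation has $\ell_1$ norm at most $Cm_l(M^2)$. By concavity of $m_l$, this is at most $C(M/M')^2m/\eta$. ∎

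**Lemma 7.** For every $j$, every $N\ge4$ and all points $z_M\in D_M'$,
$$\sum_{N\le M\le N^{1.1}}M^{-3}\|\mathbf e_jR(z_M)\|^2\le C,$$
where the sum runs over scales.

*Proof.* At scale $M$, place state $l$ in class $s\ge1$ if $2^{-s}<\varrho_l(M)\le2^{1-s}$. By (14) and Lemma 4, the classes with $2^{-s}<N^{-0.1}$ contribute at most $CN^{-0.1}$ per scale. There are $O(\log N)$ scales, so their total is bounded.

Fix one of the remaining classes, and put $\eta=2^{-s}\ge N^{-0.1}$. Split the scales into $s+1$ geometric progressions of ratio $2/\eta$. Since $\sum_s(s+1)2^{-s}<\infty$, it suffices to show that class $s$ contributes at most $C\eta$ along one progression $M_1<M_2<\cdots$.

Let $\mathcal S_k$ be class $s$ at scale $M_k$. For the chain started at $j$, let $\sigma_k\ge0$ be the hitting time of $\mathcal S_1\cup\dots\cup\mathcal S_k$. Put $\sigma_0=\infty$, $M_0=\eta M_1/2$ and $\hat\sigma_k=\sigma_k/M_k^2$. Then $\hat\sigma_k\le\hat\sigma_{k-1}/4$.

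Fix $k$, and write $M=M_k$, $z=z_M$ and $V_l=V_l(M)$. On the coordinates in $\mathcal S_k$, we have $\mathbf e_jR(z)=\nu+\nu'$, where
$$\nu=\mathbb E\sum_{\sigma_k\le t<\sigma_{k-1}}z^t\mathbf e_{Z_t},\qquad\nu'=\mathbb E\sum_{t\ge\sigma_{k-1}}z^t\mathbf e_{Z_t}.$$
When $\sigma_{k-1}$ is finite, the state at that time satisfies Lemma 6 for an earlier scale $M'$, and $M/M'\le N^{0.1}$. The strong Markov property gives $\|\nu'\|\le\|\nu'\|_1\le CM^{1.4}$. It also shows that $\nu=\psi R(z)$ with $\|\psi\|_1\le2$. Lemma 4 therefore gives
$$\sum_l|\nu_l|V_l\le CM^2.\tag{15}$$

To bound $|\nu_l|$ for $l\in\mathcal S_k$, split the sum defining $\nu$ at time $T=M_{k-1}^2=\eta^2M^2/4$.

Cover the times before $T$ by consecutive windows of length $M$ starting at $\sigma_k$. A window is needed only if it starts before $\min\{\sigma_{k-1},T\}$, and this is known at its start. Each needed window contains at most $V_l$ expected visits to $l$. These times thus contribute at most
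$$V_l\Big(1+\eta^2M\,\mathbb E\big[\min\{1,\hat\sigma_{k-1}\};\hat\sigma_k<1\big]\Big).$$

Times from $T$ on occur only if $\hat\sigma_{k-1}>1$. By the strong Markov property at $\max\{\sigma_k,T\}$ and by (14), they contribute at most
$$C\eta MV_l\,\mathbb E\big[e^{-c_0\hat\sigma_k};\hat\sigma_{k-1}>1\big].$$

Because $\hat\sigma_k\le\hat\sigma_{k-1}/4$,
$$e^{-c_0\hat\sigma_k}\min\{1,\hat\sigma_{k-1}\}\le C\big(e^{-c_0\hat\sigma_k}-e^{-c_0\hat\sigma_{k-1}}\big).$$
Let $p_k$ be the expectation of the difference in parentheses. Then $|\nu_l|\le CV_l(1+\eta Mp_k)$ on $\mathcal S_k$. Together with (15), this gives
$$M_k^{-3}\sum_{l\in\mathcal S_k}|R_{jl}(z)|^2\le C\big(M_k^{-0.2}+\eta p_k\big).$$
The $p_k$ telescope to at most one, and $\sum_kM_k^{-0.2}\le CN^{-0.2}\le C\eta$. ∎

**Theorem 2.** Fix $\delta\in(0,1/2]$ and let $n\ge3$. Suppose that Assumption 2 holds and that the diagonal entries of $\mathbf A$ and $\mathbf B$ are at least $\delta$.

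(i) If $\mathbf A$ and $\mathbf B$ are symmetric, then $\delta^2n\le\Gamma\le\delta^{-4}n$.

(ii) If $\mathbf A$ is doubly stochastic, then $\Gamma\le Cn^2$. For the directed ring $\mathbf A=\mathbf B=(\mathbf I+\mathbf C)/2$, where $\mathbf C$ is the cyclic shift,
$$\Gamma=\frac{2n^2-5}3.$$

(iii) In general, $\Gamma_{ji}\le C\log\log n$ for all $i,j$, and hence $\Gamma\le Cn^2\log\log n$. For every sufficiently large $n$, some admissible pair has $\Gamma\ge cn^2\log\log n$.

*Proof.* Write $L_P(\omega)=(1-e^{\mathrm i\omega})(\mathbf I-e^{\mathrm i\omega}P)^{-1}$, so that $\Phi(e^{\mathrm i\omega})=\mathbf AL_{\mathbf A}L_{\mathbf B^\top}^\top$. By conjugation it suffices to consider $\omega>0$.

(i) The lower bound follows from $\Phi_0=\mathbf A$. The eigenvalues $x$ of both matrices lie in $[2\delta-1,1]$. For $|z|=1$,
$$|1-xz|^2=(1-x)^2+x|1-z|^2\ge\frac{(1+x)^2}4|1-z|^2\ge\delta^2|1-z|^2.$$
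Thus both factors $L$ have spectral norm at most $1/\delta$, while $\|\mathbf A\|^2\le n$.

For the remaining parts, write $P=\varepsilon\mathbf I+(1-\varepsilon)P'$ with $\varepsilon=\delta/2$. The matrix $P'$ is stochastic with diagonal entries at least $\delta/2$, and
$$(\mathbf I-e^{\mathrm i\omega}P)^{-1}=\frac{(\mathbf I-\xi P')^{-1}}{1-\varepsilon e^{\mathrm i\omega}},\qquad\xi=\frac{(1-\varepsilon)e^{\mathrm i\omega}}{1-\varepsilon e^{\mathrm i\omega}}.\tag{16}$$
Here $1-|\xi|\asymp\omega^2$, so the rows of $L_P$ have bounded $\ell_1$ norm for $1/8\le\omega\le\pi$. For $\omega\in I_M$ we have $\omega\le\arg\xi\le2\omega$ and $1-|\xi|\le2\omega^2$. Hence $\xi\in D_M'$ if $c_0$ is small enough. Lemmas 4 and 5 also give
$$\sup_{\omega\in I_M}\|\mathbf e_jL_P\|_1\le C\min\{M,n\},\qquad\int_{I_M}\|\mathbf e_jL_P\|^2d\omega\le\frac CM.\tag{17}$$

(ii) Apply (17) to $\mathbf A$ and $\mathbf A^\top$. Schur's test gives $\|L_{\mathbf A}\|_{\rm op}\le C\min\{M,n\}$ on $I_M$, and similarly $\|L_{\mathbf A}\|_{\rm op}\le C$ for $\omega\ge1/8$. Since $\|\mathbf A\|_{\rm op}\le1$,
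$$\Gamma\le Cn+C\sum_M\min\{M,n\}^2\frac nM\le Cn^2.$$

The ring is normal, with eigenvalues $x_m=(1+e^{2\pi\mathrm im/n})/2$. The eigenvalue $1$ contributes $1$ to $\Gamma$. For $x=x_m\ne1$, put $s=\sin^2(\pi m/n)$ and $q=1-s$, so that $|x|^2=\operatorname{Re}x=q$. The Taylor coefficients of $x(1-z)^2/(1-xz)^2$ are $x$ at $t=0$ and $x^{t-1}(x-1)\big(t(x-1)+x+1\big)$ for $t\ge1$. Their squared moduli sum to
$$q+\sum_{t\ge1}q^{t-1}s\big(s(t-1)^2+4q\big)=\frac2s+2-4s.$$
Summing over $1\le m<n$, with $\sum1/s=(n^2-1)/3$ and $\sum s=n/2$, gives the formula.

(iii) Let $\mathcal E(M)=M^{-1}\sup_{I_M}\|\mathbf e_jL_P\|^2$. By (16) and Lemma 7 applied to $P'$, the sum of $\mathcal E(M)$ over any block $[N,N^{1.1}]$ is bounded. The scales up to $n^4$ are covered by $O(\log\log n)$ such blocks.

By (17), $\int_{I_M}\|\mathbf e_jL_P\|^4d\omega$ is at most $C\mathcal E(M)$, and also at most $Cn^4/M$. Use the first bound for $M\le n^4$ and the second for larger $M$. This gives
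$$\int_{-\pi}^\pi\|\mathbf e_jL_P(\omega)\|^4d\omega\le C\log\log n.$$
Each row of $\mathbf AL_{\mathbf A}$ is a convex combination of rows of $L_{\mathbf A}$, so it obeys the same bound. Two applications of Cauchy–Schwarz in (3) yield
$$\Gamma_{ji}\le\Big(\int\|\mathbf e_j\mathbf AL_{\mathbf A}\|^4\Big)^{1/2}\Big(\int\|\mathbf e_iL_{\mathbf B^\top}\|^4\Big)^{1/2}\le C\log\log n.$$
The matching lower bound is Lemma 8 in the Appendix. ∎

## 5 An exactly solvable example

Take $d=p=1$, and give every agent
$$G(x;\phi)=x+\phi^{(1)}\sin x+\phi^{(2)},\qquad F(z;\zeta)=\sqrt{1+z^2}+\zeta z,$$
where $\phi^{(1)},\phi^{(2)},\zeta$ are independent uniform signs. Then $h(x)=\sqrt{1+x^2}$, and Assumptions 1 and 3 hold with $x^*=0$. We have $\mathbf H=n$, $\mathbf S_1=2n$, $\mathbf S_2=n$ and $\mathbf S_3=2\Gamma$.

For $\alpha_k=\lambda\beta_k$, Theorem 1 gives the limit variance
$$\frac3n+\frac{2\lambda^2\Gamma}{n^2},$$
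whereas the formula of [17] gives $3/n$. In the following table $\lambda$ is fixed, and the limit $k\to\infty$ is taken before $n\to\infty$.

| Weights | $\Gamma$ | Limit variance |
|---|---|---|
| Exact averaging | $1$ | $3/n+2\lambda^2/n^2$ |
| Symmetric, self-weights at least $\delta$ | $\Theta(n)$ | $\Theta(1/n)$ |
| Directed ring | $(2n^2-5)/3$ | tends to $4\lambda^2/3$ |
| Worst pair with self-weights at least $\delta$ | $\Theta(n^2\log\log n)$ | $\Theta(\log\log n)$ |

The effective stepsize on $h$ in (6) is $\kappa\alpha_k$. The first three rows all have $\kappa=1$, so the ring's loss of speedup does not come from a larger effective step. The network of Lemma 8 has $\kappa=n$, and the last row compares networks at equal nominal stepsizes.

The theorems suggest two remedies. The first is to take $\beta<\alpha$, which removes $\mathbf S_3$ on every network. The second keeps a single timescale. On any strongly connected digraph, pull and push along two spanning trees with a common root, as proposed by You and Pu [15], here with self-weight $1/2$ away from the root. Then $\kappa=n$, so dividing $a$ by $n$ restores the original effective stepsize. By Theorem 2(iii), the limit variance becomes $3/n+O(\lambda^2n^{-2}\log\log n)$.

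## References

[1] D. Aldous and L. Shepp, The least variable phase type distribution is Erlang, *Stochastic Models* 3 (1987).

[2] S. A. Alghunaim, H. Cai and A. H. Sayed, On the spectral dependence of decentralized stochastic gradient tracking, arXiv:2611.07958.

[3] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, 1999.

[4] T. Chen, Y. Sun and W. Yin, Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization, *IEEE Trans. Signal Process.* 69 (2021).

[5] H. Gao and H. Huang, Fast training method for stochastic compositional optimization problems, NeurIPS, 2021.

[6] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.

[7] L. Liang, G. Luo and K. Yuan, On the linear speedup of the push-pull method for decentralized optimization over digraphs, arXiv:2506.18075.

[8] G. Morral, P. Bianchi and G. Fort, Success and failure of adaptation-diffusion algorithms with decaying step size in multiagent networks, *IEEE Trans. Signal Process.* 65 (2017).

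[9] B. T. Polyak, *Introduction to Optimization*, Optimization Software, 1987.

[10] B. T. Polyak and A. B. Juditsky, Acceleration of stochastic approximation by averaging, *SIAM J. Control Optim.* 30 (1992).

[11] S. Pu, W. Shi, J. Xu and A. Nedić, Push-pull gradient methods for distributed optimization in networks, *IEEE Trans. Automat. Control* 66 (2021).

[12] F. Wang, Y. He, S. Alghunaim and K. Yuan, On the limits of stochastic push-pull over time-varying digraphs, arXiv:2610.32422.

[13] M. Wang, E. X. Fang and H. Liu, Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions, *Math. Program.* 161 (2017).

[14] R. Xin and U. A. Khan, A linear algorithm for optimization over directed graphs with geometric convergence, *IEEE Control Syst. Lett.* 2 (2018).

[15] R. You and S. Pu, Distributed learning over arbitrary topology: linear speed-up with polynomial transient time, arXiv preprint, 2025.

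[16] S. Zhao and Y. Liu, Asymptotic properties of S-AB method with diminishing step-size, arXiv:2109.07981.

[17] S. Zhao and Y. Liu, Distributed stochastic compositional optimization problems over directed networks, arXiv:2203.11074. All comments above refer to the arXiv text.

## Appendix

**Lemma 8.** For every sufficiently large $n$, there is a pair satisfying Assumption 2, with diagonal entries at least $1/2$, for which $\Gamma\ge cn^2\log\log n$.

*Proof.* Let $m_1$ be a sufficiently large fixed integer, and put $m_{k+1}=m_k^3$. Take $K$ maximal with $1+\sum_{k\le K}m_k\le n/2$. Then $K\ge c\log\log n$. The nodes consist of $K$ rings of sizes $m_1,\dots,m_K$, one root, and at least $n/2$ leaves. Each ring has a marked entrance.

Define two stochastic matrices $P^+$ and $P^-$ as follows.

- Every leaf moves to the first entrance, and the root is absorbing.
- From the entrance of ring $k$, both chains move to the next entrance with probability $1/m_k$. For $k=K$ they move to the root instead.
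- Otherwise, $P^+$ moves one step clockwise along its ring and $P^-$ moves one step counterclockwise.

Set $\mathbf A=(\mathbf I+P^+)/2$ and $\mathbf B^\top=(\mathbf I+P^-)/2$. Every node reaches the root in both chains, so Assumption 2 holds.

Fix distinct leaves $j,i$. Put $\xi=z/(2-z)$, $\mu=\mathbf e_j(\mathbf I-\xi P^+)^{-1}$ and $\nu=\mathbf e_i(\mathbf I-\xi P^-)^{-1}$. We have $z\mathbf A(\mathbf I-z\mathbf A)^{-1}=(\mathbf I-z\mathbf A)^{-1}-\mathbf I$ and $\nu_j=0$. Hence, for $|z|=1$ and $z\ne1$,
$$|\Phi(z)_{ji}|=\frac{4|1-z|^2}{|2-z|^2}\Big|\sum_l\mu_l\nu_l\Big|.\tag{18}$$

The hitting time $T_s$ of entrance $s$ has the same law in both chains. Let $\varphi_s=\mathbb E\xi^{T_s}$. At each other node of ring $s$, the clockwise and counterclockwise distances from the entrance add up to $m_s$. Thus ring $s$ contributes to the sum in (18) exactly
$$\varphi_s^2\,\frac{1+(m_s-1)(1-1/m_s)^2\xi^{m_s}}{\big(1-(1-1/m_s)\xi^{m_s}\big)^2}.\tag{19}$$

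Fix $k$, write $m=m_k$, and take $z=e^{\mathrm i\omega}$ with $\pi/m\le\omega\le\pi/m+m^{-2}$. Then $\log\xi=2\mathrm i\omega+O(\omega^2)$ and $|\xi|\le e^{-c/m^2}$. In particular $\xi^m=1+O(1/m)$. Moreover,
$$\mathbb ET_k\le1+\sum_{s<k}m_s^2\le Cm^{2/3},\qquad|\varphi_k-1|\le|\xi-1|\,\mathbb ET_k\le Cm^{-1/3}.$$
By (19), the contribution of ring $k$ has modulus at least $cm^3$.

The other contributions are smaller. The leaves contribute zero, the earlier rings at most $(\mathbb ET_k)^2\le Cm^{4/3}$, and the root at most $|1-\xi|^{-2}\le Cm^2$. For $s>k$ we have $m_s|\xi|^{m_s}\le m_se^{-cm_s^{1/3}}\le1/2$. Hence (19) has modulus at most $6|\varphi_s|^2$, and $|\varphi_{s+1}|\le2|\varphi_s|/m_s$. The later rings therefore contribute $O(1)$ in total.

For $m_1$ large enough, (18) gives $|\Phi(z)_{ji}|\ge cm_k$ on a frequency interval of length $m_k^{-2}$. These $K$ intervals are disjoint, so $\Gamma_{ji}\ge cK$ by (3). Summing over pairs of distinct leaves proves the lemma. ∎
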